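# A short proof of the variance reduction theorem for adaptive stochastic importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pan, Byon, Ko, and Lam (2020) estimate quantiles of a stochastic simulator by adaptive importance sampling with a defensive term of order $k^{-\beta}$ at iteration $k$. Their main theorem concerns the estimated exceedance probability at the target quantile. It states that the asymptotic variance is at most that of crude Monte Carlo, with equality only when the conditional exceedance probability is constant. This study gives a short, self-contained proof in the original setting: the output distribution function is continuous and strictly increasing, $0<\beta<1$, the conditional exceedance probability is known, and the variance is evaluated with unrounded allocation sizes. A single estimate for one iteration, applied twice, yields the theorem and a convergence rate. It also justifies an interchange of limit and integral that the original proof leaves open. The inequality persists for the actual variance when allocation sizes are rounded up, but it can fail when they are rounded to the nearest integer.

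**KEYWORDS**

importance sampling, quantile estimation, variance reduction

## 1 | INTRODUCTION

This study revisits the variance guarantee of an adaptive method for estimating extreme quantiles, such as design loads of wind turbines. An input $\mathbf X$ with known density $p$ is passed to a black box simulator, which returns a random output $Y$. Write

$$s(\mathbf x;y)=\mathbb P(Y>y\mid \mathbf X=\mathbf x),\qquad \bar F(y)=\mathbb P(Y>y),\qquad y_u=\inf\{y:\bar F(y)\le u\}.$$

The target is $y_\alpha$ for a given $\alpha\in(0,1)$. We call $\bar F(y)$ the probability of exceedance (POE).

A good importance sampling (IS) density for this problem depends on $y_\alpha$ itself. Pan et al. (2020) therefore tune the density at iteration $k$ to the current quantile estimate $\theta_k$, and protect it with a defensive term $\delta k^{-\beta}$. Their Theorem 2 assumes that $\bar F$ is continuous and strictly decreasing and that $0<\beta<1$. It states that the scaled variance of the POE estimator at $y_\alpha$, evaluated with unrounded allocation sizes, has a limit no larger than the crude Monte Carlo (CMC) value $\alpha(1-\alpha)$. Equality holds exactly when $s(\cdot\,;y_\alpha)$ is constant.

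We prove this theorem from one observation. Since $s(\mathbf x;y)$ is monotone in $y$,

$$\int |s(\mathbf x;\theta)-s(\mathbf x;y)|\,p(\mathbf x)\,d\mathbf x=|\bar F(\theta)-\bar F(y)|. \tag{1}$$

The variance of one iteration is thus controlled by a single number, the error of $\theta_k$ on the probability scale. Chebyshev's inequality bounds that error in terms of the earlier variances, and for $\beta<1$ this feedback is a contraction. The proof needs no preliminary consistency theorem and no interchange of limits. The other convergence results of Pan et al. (2020) follow from the same estimate in a few lines.

Section 2 recalls earlier work, and Section 3 states the method and the results. Section 4 gives two examples, and Section 5 concludes. The proofs are in the Appendix, where A1, A3 and A4 contain the whole proof of the main theorem.

## 2 | BACKGROUND AND LITERATURE REVIEW

### 2.1 | Adaptive importance sampling

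Defensive IS densities go back to Hesterberg (1995). The martingale structure of adaptive IS was used by Oh and Berger (1992) and by Delyon and Portier (2018). For quantiles, Egloff and Leippold (2010) prove convergence of adaptive estimators. He, Jiang, Lam, and Fu (2024) prove consistency and asymptotic normality under regularity conditions on a parametric family of samplers.

The closest precedent for our feedback step is Delyon and Portier (2021). They study kernel-based IS with a vanishing defensive weight, and use an initial error bound on the sampling density to obtain an improved one. Their argument relies on a smooth target and on martingale concentration inequalities, whereas ours uses monotonicity and second moments. Our passage from the error of a quantile to the error of a distribution function is classical (Serfling, 1980, Section 2.3).

### 2.2 | Importance sampling with stochastic black box computer models

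Choe, Byon, and Chen (2015) derive the variance-minimizing density and replication sizes for a fixed threshold. Chen and Choe (2019) analyze two-stage procedures that learn the density, and Ko and Byon (2022) study the balance between new inputs and replications. Pan et al. (2020) make the threshold adaptive. We know of no proof of their variance theorem other than their own.

That proof first establishes consistency of the POE estimator, of the quantile estimator, and of $\theta_k$. It then expands the variance, takes limits of four integrands in probability (their Equations (A21)–(A24)), and finishes with the Cauchy–Schwarz inequality and Cesàro averaging. Two of the integrands have denominators that can tend to zero, and no domination is supplied. Example 1 below shows that $\theta_k\to y_\alpha$ does not justify this step.

We retain their variance decomposition and their final comparison with CMC, and rederive both in compact form. Lemmas 1(b) and 2 replace the steps in between.

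## 3 | METHODOLOGY

### 3.1 | Adaptive importance sampling

Fix the number $m\ge1$ of inputs per iteration, the budget $n\ge1$ per iteration (called $n_T$ by Pan et al.), constants $0<\delta<1/2$ and $0<\beta<1$, and an initial value $\theta_1$. Write $\langle f\rangle=\int f(\mathbf x)p(\mathbf x)\,d\mathbf x$, and for $t\in[0,1]$ let

$$a(t)=\sqrt{t+(n-1)t^2},\qquad b(t)=\sqrt{t-t^2}.$$

At iteration $k$, set

$$\varepsilon_k=\delta k^{-\beta},\qquad t_k(\mathbf x)=(1-2\varepsilon_k)\,s(\mathbf x;\theta_k)+\varepsilon_k\in[\varepsilon_k,1-\varepsilon_k]. \tag{2}$$

Draw $\mathbf X_{1,k},\dots,\mathbf X_{m,k}$ independently from the density $p/w_k$, and compute the allocation sizes $\tilde n_{i,k}$, where

$$w_k=\frac{\langle a(t_k)\rangle}{a(t_k)},\qquad h_k=\frac{b(t_k)}{a(t_k)},\qquad \tilde n_{i,k}=\frac{n\,h_k(\mathbf X_{i,k})}{\sum_{j=1}^m h_k(\mathbf X_{j,k})}. \tag{3}$$

These are Equations (11)–(14) of Pan et al. (2020).

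Round $\tilde n_{i,k}$ to a positive integer $N_{i,k}$. We allow any rule with $N_{i,k}\ge\tilde n_{i,k}/\kappa$ for a constant $\kappa\ge1$. Rounding up has $\kappa=1$. The rule of Pan et al., which takes the nearest positive integer, has $\kappa=3/2$.

Run the simulator independently $N_{i,k}$ times at $\mathbf X_{i,k}$, obtaining outputs $Y_{ij,k}$. The POE estimators are

$$\widehat P_k(y)=\frac1m\sum_{i=1}^m\frac{w_k(\mathbf X_{i,k})}{N_{i,k}}\sum_{j=1}^{N_{i,k}}\mathbb I(Y_{ij,k}>y),\qquad \widehat P_{1:K}(y)=\frac1K\sum_{k=1}^K\widehat P_k(y), \tag{4}$$

and the next density parameter is

$$\theta_{k+1}=\sup\{y:\widehat P_{1:k}(y)\ge\alpha\}. \tag{5}$$

As usual, $\sup\emptyset=-\infty$ and $s(\mathbf x;-\infty)=\bar F(-\infty)=1$.

Let $E_k$ and $\mathrm{Var}_k$ be conditional on the iterations before $k$. Since $E_k[\widehat P_k(y)]=\langle s(\cdot\,;y)\rangle=\bar F(y)$, the errors $\widehat P_k(y)-\bar F(y)$ are martingale differences. Hence $\widehat P_{1:K}(y)$ is unbiased and

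$$\mathrm{Var}[\widehat P_{1:K}(y)]=\frac1{K^2}\sum_{k=1}^K E\,\mathrm{Var}_k[\widehat P_k(y)]. \tag{6}$$

Put $W_i=w_k(\mathbf X_{i,k})$ and $S_i=s(\mathbf X_{i,k};y)$. Conditioning on the inputs gives

$$\mathrm{Var}_k[\widehat P_k(y)]=\frac1m\mathrm{Var}_k[W_1S_1]+\frac1{m^2}\sum_{i=1}^mE_k\!\left[\frac{W_i^2S_i(1-S_i)}{N_{i,k}}\right]. \tag{7}$$

The variance in the theorem of Pan et al. (2020) is evaluated without rounding, that is, with $N_{i,k}=\tilde n_{i,k}$ in (7); see their Equations (A10)–(A12). To keep this convention visible, let $v_k(y)$ be the right side of (7) with $\tilde n_{i,k}$ in place of $N_{i,k}$. Let $\widetilde{\mathrm{Var}}$ denote (6) evaluated with $v_k(y)$. Then $\widetilde{\mathrm{Var}}=\mathrm{Var}$ if $N_{i,k}=\tilde n_{i,k}$, and in general

$$\mathrm{Var}_k[\widehat P_k(y)]\le\kappa\,v_k(y). \tag{8}$$

Our basic estimate compares $v_k(y)$ with the quantity

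$$V(y)=\frac1m\Big(\langle a(s)\rangle^2+(m-1)\langle b(s)\rangle^2-n\bar F(y)^2\Big),\qquad s=s(\cdot\,;y).$$

Below, $C$ denotes a finite constant that may change from line to line and does not depend on $k$, $K$, $y$, $u$ or the sample.

**Lemma 1** *The following hold for all $y$ and $k$.*

*(a) $V(y)\le\bar F(y)(1-\bar F(y))$, with equality if and only if $s(\cdot\,;y)$ is constant $p$-almost everywhere.*

*(b)*
$$|n\,v_k(y)-V(y)|\le C\,\frac{\langle|s(\cdot\,;y)-t_k|\rangle}{\sqrt{\varepsilon_k}}\le C\,\frac{\varepsilon_k+|\bar F(\theta_k)-\bar F(y)|}{\sqrt{\varepsilon_k}}. \tag{9}$$

### 3.2 | Asymptotic properties

We use the only distributional assumption of the original theorem.

**Assumption 1** *The distribution function of $Y$ is continuous and strictly increasing.*

In particular, $\bar F(y_u)=u$ for $0<u<1$. We first record consistency, although the main theorem does not use it. Pan et al. (2020) state the POE result in probability for $\beta<1$ and almost surely for $\beta<1/2$, and the quantile results in probability.

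**Theorem 1** *For $0<\beta<1$ and each $y$, $\widehat P_{1:K}(y)\to\bar F(y)$ almost surely.*

**Corollary 1** *Under Assumption 1 and for $0<\beta<1$, both $\theta_K$ and $\hat y_K^\alpha=\min\{y:0<\widehat P_{1:K}(y)\le\alpha\}$ converge to $y_\alpha$ almost surely.*

By (9), the variance converges if the mean error of $\bar F(\theta_k)$ is of smaller order than $\sqrt{\varepsilon_k}$. The next lemma obtains this from (9) itself.

**Lemma 2** *Under Assumption 1 and for $0<\beta<1$, $E|\bar F(\theta_k)-\alpha|=O(k^{-1/2})$.*

CMC with $Kn$ runs estimates $\bar F(y_\alpha)$ with variance $\alpha(1-\alpha)/(Kn)$. The main theorem compares the adaptive method with this value.

**Theorem 2** *Let Assumption 1 hold and let $0<\beta<1$.*

*(a) The variance evaluated with the unrounded allocation sizes satisfies*

$$\lim_{K\to\infty}\widetilde{\mathrm{Var}}\big[\sqrt{Kn}\,\widehat P_{1:K}(y_\alpha)\big]=V(y_\alpha)\le\alpha(1-\alpha).$$

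*Equality holds if and only if $s(\cdot\,;y_\alpha)$ is constant $p$-almost everywhere. The distance to the limit is $O(K^{-\min(\beta,1-\beta)/2})$.*

*(b) The actual variance after rounding satisfies*

$$\limsup_{K\to\infty}\mathrm{Var}\big[\sqrt{Kn}\,\widehat P_{1:K}(y_\alpha)\big]\le\kappa\,V(y_\alpha).$$

Part (a) is Theorem 2 of Pan et al. (2020), with a rate added. By part (b), the inequality and its strictness for nonconstant $s(\cdot\,;y_\alpha)$ carry over to the actual variance when the sizes are rounded up. This costs fewer than $m$ extra runs per iteration, which the scaling $\sqrt{Kn}$ does not count. Example 2 shows that rounding to the nearest integer can break the inequality.

### 3.3 | Approximation of $s(\mathbf x;\theta_k)$

In applications, $s(\mathbf x;\theta_k)$ in (2) is replaced by a metamodel $s_k^a(\mathbf x)\in[0,1]$, which may depend on the earlier iterations. Let $\eta_k=E\langle|s_k^a-s(\cdot\,;\theta_k)|\rangle$ be its mean error.

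**Theorem 3** *Let Assumption 1 hold, let $0<\beta<1$, and use $s_k^a$ in (2). Then Theorem 1 and Corollary 1 remain valid. If $\eta_k=o(k^{-\beta/2})$, then Lemma 2 and Theorem 2 also remain valid, apart from the rate in Theorem 2(a).*

This contains Theorem 3 of Pan et al. (2020), with its accuracy hypothesis read as a deterministic bound. That theorem asks for a uniform error $o(k^{-\beta})$, a bounded input density, two Lipschitz conditions, and $\beta<1/2$.

## 4 | EXAMPLES

**Example 1 (consistency is not enough).** Let $Y=X$ be standard normal. In place of (5), use the deterministic sequence given by $\bar F(\theta_k)=\alpha-d_k$ with $d_k=\alpha/\log(k+2)$. Then $\theta_k\to y_\alpha$.

On the interval $(y_\alpha,\theta_k]$, which has probability $d_k$, we have $s(x;y_\alpha)=1$ and $t_k=\varepsilon_k$. Also, $\langle a(t_k)\rangle\ge\langle t_k\rangle\ge(1-\varepsilon_k)(\alpha-d_k)$. Identity (A1) in the Appendix therefore gives

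$$mn\,v_k(y_\alpha)\ge(1-\varepsilon_k)(\alpha-d_k)\frac{d_k}{\sqrt{\varepsilon_k}}-n\alpha^2\longrightarrow\infty.$$

Thus Theorem 2 needs quantitative information about the update (5), which Lemma 2 provides.

**Example 2 (the effect of rounding).** Let $Y$ be standard normal and independent of $\mathbf X$. Take $m=30$ and $n=100$, the baseline values of Pan et al. (2020). Then $w_k=1$ and $\tilde n_{i,k}=10/3$, whose nearest integer is $3$. The estimator $\widehat P_{1:K}(y_\alpha)$ averages $90K$ independent indicators, so

$$\mathrm{Var}\big[\sqrt{Kn}\,\widehat P_{1:K}(y_\alpha)\big]=\tfrac{10}{9}\,\alpha(1-\alpha)\quad\text{for every }K.$$

The original theorem must therefore be read with the convention used in its proof, as in Theorem 2(a).

## 5 | SUMMARY

Under Assumption 1 and for $0<\beta<1$, the variance reduction theorem of Pan et al. (2020) follows from two uses of (9). The first bounds the error of the adaptive parameter, and the second identifies the limiting variance. Jensen's inequality then gives the comparison with CMC and the case of equality. Like the original, the theorem concerns the POE estimator at $y_\alpha$, and its exact limit refers to unrounded allocation sizes. The variance of the quantile estimator itself is not treated here.

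## APPENDIX: PROOFS AND DERIVATIONS

### A1 | Proof of Lemma 1

Drop the index $k$, and write $s=s(\cdot\,;y)$ and $u=\langle s\rangle=\bar F(y)$. Let $\varphi$ stand for $a$ or $b$. We use the identity $a(z)^2=nz^2+b(z)^2$ in both parts.

**(a)** Since $\varphi''=-1/(4\varphi^3)$ on $(0,1)$, the function $\varphi$ is strictly concave on $[0,1]$. Jensen's inequality gives $\langle\varphi(s)\rangle\le\varphi(u)$, with equality if and only if $s$ is constant $p$-almost everywhere. Hence

$$mV(y)\le a(u)^2+(m-1)b(u)^2-nu^2=m\,u(1-u),$$

with the same case of equality.

**(b)** By (3), $n/\tilde n_1=1+\sum_{j\ge2}h(\mathbf X_j)/h(\mathbf X_1)$ and $E_k[h(\mathbf X_j)]=\langle b(t)\rangle/\langle a(t)\rangle$. Independence of the inputs gives

$$E_k\!\left[\frac{n\,w(\mathbf X_1)}{\tilde n_1}\,\Big|\,\mathbf X_1\right]=\frac{\langle a(t)\rangle}{a(t(\mathbf X_1))}+(m-1)\frac{\langle b(t)\rangle}{b(t(\mathbf X_1))}.$$

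Insert this in the definition of $v(y)$, whose $m$ summands are equal by symmetry. Using $E_k[w(\mathbf X_1)f(\mathbf X_1)]=\langle f\rangle$ and $ns^2+b(s)^2=a(s)^2$, we obtain

$$mn\,v(y)=\langle a(t)\rangle\Big\langle\frac{a(s)^2}{a(t)}\Big\rangle+(m-1)\langle b(t)\rangle\Big\langle\frac{b(s)^2}{b(t)}\Big\rangle-nu^2. \tag{A1}$$

To compare (A1) with $mV(y)$, note that $\varphi(t)^2\ge\varepsilon/2$ and $|\varphi(s)^2-\varphi(t)^2|\le2n|s-t|$. Thus

$$R:=\Big\langle\frac{|\varphi(s)^2-\varphi(t)^2|}{\varphi(t)}\Big\rangle\le\frac{2n\,\langle|s-t|\rangle}{\sqrt{\varepsilon/2}}.$$

Both $\langle\varphi(s)^2/\varphi(t)\rangle$ and $\langle\varphi(s)\rangle$ lie within $R$ of $\langle\varphi(t)\rangle$. For the latter, use $|\varphi(s)-\varphi(t)|\le|\varphi(s)^2-\varphi(t)^2|/\varphi(t)$. Since $0\le\varphi\le\sqrt n$, it follows that

$$\left|\langle\varphi(t)\rangle\Big\langle\frac{\varphi(s)^2}{\varphi(t)}\Big\rangle-\langle\varphi(s)\rangle^2\right|\le3\sqrt n\,R.$$

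This proves the first inequality in (9). The second follows from $|t-s(\cdot\,;\theta)|\le\varepsilon$ and (1). Identity (1) holds because $s(\mathbf x;\theta)-s(\mathbf x;y)$ does not change sign as $\mathbf x$ varies. ∎

### A2 | Proof of Theorem 1 and Corollary 1

Lemma 1(a), (8) and the first inequality in (9) give $\mathrm{Var}_k[\widehat P_k(y)]\le Ck^{\beta/2}$. The martingale $\sum_{k\le K}(\widehat P_k(y)-\bar F(y))/k$ is therefore bounded in $L^2$ and converges almost surely. Kronecker's lemma proves Theorem 1.

For small $\rho>0$, Assumption 1 gives $\bar F(y_\alpha-\rho)>\alpha>\bar F(y_\alpha+\rho)>0$. Almost surely, $\widehat P_{1:K}$ satisfies the same inequalities for all large $K$. Then $\theta_{K+1}$ and $\hat y_K^\alpha$ lie in $[y_\alpha-\rho,y_\alpha+\rho]$. ∎

### A3 | Proof of Lemma 2

Let $\Delta_k=|\bar F(\theta_k)-\alpha|$ and $M_k=\max_{j\le k}E\Delta_j/\sqrt{\varepsilon_j}$, which is finite. For $j\le k$ and $0<u<1$, we have $|\bar F(\theta_j)-u|\le\Delta_j+|u-\alpha|$ and $\varepsilon_j\ge\varepsilon_k$. Hence (6), (8) and Lemma 1 give

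$$\mathrm{Var}[\widehat P_{1:k}(y_u)]\le\frac Ck\left(1+M_k+\frac{|u-\alpha|}{\sqrt{\varepsilon_k}}\right). \tag{A2}$$

Next, use (5) and the monotonicity of $\widehat P_{1:k}$:

- If $\alpha<u<\bar F(\theta_{k+1})$, then $y_u>\theta_{k+1}$, so $\widehat P_{1:k}(y_u)<\alpha$.
- If $\bar F(\theta_{k+1})<u<\alpha$, then $y_u<\theta_{k+1}$, so $\widehat P_{1:k}(y_u)\ge\alpha$.

Thus $|\widehat P_{1:k}(y_u)-u|\ge|u-\alpha|$ for all $u$ in an interval of length $\Delta_{k+1}$. Since $E\widehat P_{1:k}(y_u)=u$, Fubini's theorem, Chebyshev's inequality and (A2) give

$$
\begin{aligned}
E\Delta_{k+1}&\le\int_0^1\min\left\{1,\frac{\mathrm{Var}[\widehat P_{1:k}(y_u)]}{(u-\alpha)^2}\right\}du\\
&\le\frac2{\sqrt k}+\frac Ck\int_{1/\sqrt k}^1\left(\frac{1+M_k}{r^2}+\frac1{r\sqrt{\varepsilon_k}}\right)dr\;\le\;\frac{C(1+M_k)}{\sqrt k}.
\end{aligned}\tag{A3}
$$

The last step uses $k^{\beta/2-1}\log k=O(k^{-1/2})$, which holds because $\beta<1$.

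Dividing (A3) by $\sqrt{\varepsilon_{k+1}}$ gives $E\Delta_{k+1}/\sqrt{\varepsilon_{k+1}}\le Ck^{(\beta-1)/2}(1+M_k)$. For all large $k$, the right side is at most $(1+M_k)/2$, so $M_{k+1}\le\max\{1,M_k\}$. Hence $M_k$ is bounded, and (A3) proves the lemma. ∎

### A4 | Proof of Theorem 2

By (9) at $y=y_\alpha$ and Lemma 2,

$$|n\,Ev_k(y_\alpha)-V(y_\alpha)|\le C\big(k^{-\beta/2}+k^{(\beta-1)/2}\big).$$

Averaging over $k\le K$ gives

$$\widetilde{\mathrm{Var}}\big[\sqrt{Kn}\,\widehat P_{1:K}(y_\alpha)\big]=\frac1K\sum_{k=1}^K n\,Ev_k(y_\alpha)=V(y_\alpha)+O\big(K^{-\min(\beta,1-\beta)/2}\big).$$

Lemma 1(a) completes part (a). Part (b) follows from (6) and (8). ∎

### A5 | Proof of Theorem 3

The only property of $t_k$ used for the first inequality in (9) is that it is determined by the past and lies in $[\varepsilon_k,1-\varepsilon_k]$. Section A2 therefore applies to any metamodel.

The last expression in (9) gains the term $C\langle|s_k^a-s(\cdot\,;\theta_k)|\rangle/\sqrt{\varepsilon_k}$. Its expectation is $C\eta_k/\sqrt{\varepsilon_k}$, which tends to zero when $\eta_k=o(k^{-\beta/2})$. It is absorbed by the constant in (A2), so Lemma 2 holds. In Section A4 it contributes $o(1)$ to the average. ∎
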